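# Random and replicated designs for periodic conditional densities: asymptotic equivalence and the critical dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression with an unknown conditional density on a cube is considered. The conditional density is assumed to be bounded away from zero, periodic and $\beta$-smooth in the $d$-dimensional covariate, and $s$-smooth in the response for some $s>0$. The covariate has a given density bounded away from zero and infinity. It is shown that for $d\le4$ and $\beta>d/2$, however small $s$ is, the regression sample is asymptotically equivalent in Le Cam's sense to a collection of independent i.i.d. samples of the same total size, one for each cell of a sufficiently fine cubic partition. For uniform covariates and regular dyadic grids the condition $\beta>d/2$ is necessary, and for $\beta\le2$ the admissible side-lengths $h$ are exactly those with $nh^{2\beta}\to0$. For these grids and $d\ge5$, the equivalence fails for every $\beta$ if $s$ is small enough.

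*Key words and phrases:* asymptotic equivalence, conditional density, confidence sets, Le Cam distance, partitioning, random design, total variation.

## 1 Introduction

The basic object of nonparametric statistics is a sample of independent and identically distributed random variables. From such a sample one can estimate a distribution even in the total variation distance

$$\|P-Q\|=\sup_B|P(B)-Q(B)|,$$

not for all distributions (Devroye and Györfi (1990)), but for all those having a density (cf. Barron et al. (1992)).

In regression no such sample is available. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$ and are interested in the conditional distributions $P_x$ of $Y$ given $X=x$. If $X$ has a density, none of them is observed twice. Györfi and Kohler (2007) get around this by partitioning: the responses belonging to one cell are treated as if they were a sample from one distribution. In this way they estimate $P_x$ in integrated total variation, obtain the rate $n^{-1/(d+d'+2)}$ for Lipschitz conditional densities of a $d'$-dimensional response, and construct confidence sets for $Y$. Minimax rates for conditional densities were found later by Li et al. (2022) and Bilodeau et al. (2023).

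Each of these results concerns one task and one loss function. We ask whether the idea behind partitioning is correct for all of them at once. Is a regression sample the same thing as a collection of ordinary samples?

To make this precise, call $z=(z_1,\dots,z_n)$ a design, and let $\mathcal E(z)$ be the experiment in which independent responses with distributions $P_{z_1},\dots,P_{z_n}$ are observed. If the points of $z$ in each cell of a partition coincide, we call $z$ replicated. Then $\mathcal E(z)$ consists of one i.i.d. sample for each cell. Let $\mathcal R_n$ be the regression experiment. For experiments $\mathcal E=(Q_f)$ and $\mathcal E'=(Q'_f)$ indexed by the conditional density $f$, put

$$\delta(\mathcal E,\mathcal E')=\inf_K\sup_f\|KQ_f-Q'_f\|,\qquad \Delta(\mathcal E,\mathcal E')=\max\{\delta(\mathcal E,\mathcal E'),\delta(\mathcal E',\mathcal E)\},$$

where $K$ runs through the Markov kernels. We want to know when

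$$\Delta(\mathcal R_n,\mathcal E(z))\to0 \tag{1}$$

holds for replicated designs. By (1), every estimate, test or confidence set in either experiment has a counterpart in the other with asymptotically the same risk, for all uniformly bounded losses (Le Cam (1986)). This requires a transformation of all $n$ responses jointly, in both directions, with no reduction of the sample size.

We assume that $f$ is bounded away from zero, periodic and $\beta$-smooth in $x$, and $s$-smooth in $y$, and that $X$ has a density bounded away from zero and infinity. We prove (1) for $d\le4$, $\beta>d/2$, every $s>0$ and sufficiently fine partitions. For uniform $X$ and regular dyadic grids we show that neither of the first two conditions can be dropped. In particular, from dimension five on, no degree of smoothness in $x$ is sufficient for all $s>0$.

The closest earlier results concern Gaussian errors. Brown and Low (1996) and Brown et al. (2002) proved that fixed and random designs in dimension one are equivalent to white noise, and hence to each other, if the smoothness exceeds $1/2$. Brown and Zhang (1998) showed that this bound is sharp. Carter (2006) treated dimension two, and Reiß (2008) treated periodic regression functions in every dimension under the condition $\beta>d/2$. So the Gaussian problem has no critical dimension. Grama and Nussbaum (1998) considered one-parameter exponential families with fixed design, and Nussbaum (1996) considered density estimation. All these results pass through a Gaussian experiment, and they require smoothness above half the dimension in all variables of the unknown function. Here $s$ may be arbitrarily small.

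Our kernels mainly permute the responses at random. Exchanging two responses with a suitable probability acts, up to second order, as if their design points had moved towards each other. The main step is to show that such attractions can also be combined to move design points apart. Exchanges of nearby responses were used for testing conditional independence by Sen et al. (2017) and Kim et al. (2022), and randomly permuted samples were studied by Han and Niles-Weed (2024). We also use the following known devices:

- localization by a pilot estimate from another part of the sample (Nussbaum (1996));
- hiding an imperfect observation at a random position (Axelrod et al. (2022));
- dyadic matching (cf. Ajtai et al. (1984));
- routing through random intermediate points (Valiant and Brebner (1981), Maggs et al. (1997)).

Section 2 contains the equivalence theorem and Section 3 the lower bounds. All proofs are in Section 4.

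## 2 The equivalence of designs

For $\beta>0$ let $\|g\|_\beta$ be the maximum of the supremum norms of the partial derivatives of $g$ of order less than $\beta$, and of the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of order $\lceil\beta\rceil-1$. Fix $\beta,s>0$ and $C_0>1$. Let $\mathcal F$ be the class of conditional densities $f(y|x)$, $y\in[0,1]^{d'}$, $x\in\mathbb R^d$, which have period one in each coordinate of $x$ and satisfy

$$f\ge1/C_0,\qquad \sup_y\|f(y|\cdot)\|_\beta\le C_0,\qquad \sup_x\|f(\cdot|x)\|_s\le C_0 .$$

All experiments are indexed by $\mathcal F$. The distribution $\mu$ of $X$ is fixed and has a density on $[0,1)^d$ with values in $[1/C_0,C_0]$. This density need not be smooth.

Let $h=h_n$ be a power of $1/2$ with $nh^d\ge1$. We call a design $x$ in $[0,1)^d$ *$h$-balanced* if

$$\Big|\sum_{i:\,x_i\in Q}p(x_i)-n\int_Qp\,d\mu\Big|\le\log n\cdot\big(\sqrt{nL^d}+\log n\big) \tag{2}$$

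for every dyadic cube $Q$ of side-length $L\ge h$. Here $p(t)$ is either the constant 1 or a coordinate of $(t-c_Q)/L$, and $c_Q$ is the center of $Q$.

By Bernstein's inequality and the union bound over at most $2n$ cubes, $(X_1,\dots,X_n)$ is $h$-balanced with probability tending to one. Given $x$, let $\bar x$ be the design in which each point is replaced by the mean of the points in its dyadic cube of side-length $h$. This does not change the sums in (2). Hence for every $\mu$ and all large $n$ there are deterministic $h$-balanced designs which are replicated on these cubes.

Put

$$D=d+\frac{\beta d'}{s},\qquad \eta_1=\frac{2(\beta-2)}{D+2\beta},\qquad \eta_0=\frac{2(\beta-2)}{D}.$$

**Theorem 1** *Let $\mathcal F$, $\mu$ and $h$ be as above. Assume that either*

**a)** *$\beta\le2$ and $nh^{2\beta}\to0$, or*

**b)** *$\beta>2$ and $nh^4\le n^\eta$ for some fixed $\eta<\eta_1$.*

*Then, uniformly over all $h$-balanced designs $x$ and $x'$,*

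$$\Delta(\mathcal E(x),\mathcal E(x'))\to0\qquad\text{and}\qquad\Delta(\mathcal R_n,\mathcal E(x))\to0 .$$

If $d\le4$ and $\beta>d/2$, then $h$ of order $n^{-1/d}$ satisfies the assumptions for every $s>0$ and every $d'$. So does $h$ of order $n^{-1/d+\epsilon}$ for small $\epsilon>0$, and then the number of replications per cell grows like a power of $n$.

**Remark 1.** Let $d'=1$, and suppose that a replicated design has $k$ responses at the point $z$. The interval between their $i$-th and $j$-th order statistics, $i<j$, has a $P_z$-probability which is beta distributed with parameters $j-i$ and $k+1-j+i$ (Wilks (1941)). These probabilities are independent for different design points. Under the assumptions of Theorem 1 we can therefore construct from the regression sample confidence sets for $Y$ at all points of a balanced replicated design, such that the joint distribution of their conditional coverage probabilities is known up to $o(1)$ in total variation, uniformly over $\mathcal F$. Exact permutation tests within the cells carry over in the same way. The other direction of the equivalence shows that asymptotically no information is lost by passing to the replicated design.

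**Remark 2.** In case a) let $\beta>1$ and $nh^d\ge(\log n)^6$. For $h$-balanced $x$, the proof of Lemma 4 below gives $\Delta(\mathcal E(x),\mathcal E(\bar x))\le C\sqrt n\,h^\beta$ without use of a pilot estimate. For this pair of designs, both kernels are random permutations which do not depend on the responses, and no smoothness in $y$ is needed.

## 3 The limits of the equivalence

In this section $\mu$ is uniform, $h$ is a power of $1/2$ and $k=nh^d$ is a positive integer. Let $\mathcal G_{n,h}$ be the experiment with $k$ responses at the center of each dyadic cube of side-length $h$. This design is $h$-balanced.

**Theorem 2** *Let $\mu$ be uniform.*

**a)** *There is a constant $c>0$, depending only on $\mathcal F$, such that*

$$\Delta(\mathcal R_n,\mathcal G_{n,h})\ge\frac12\big(1-e^{-cnh^{2\beta}}\big).$$

**b)** *If $\beta>2$ and $nh^4/n^{\eta_0}\to\infty$, then $\liminf\Delta(\mathcal R_n,\mathcal G_{n,h})\ge1/2$.*

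Thus for $\beta\le2$ the condition $nh^{2\beta}\to0$ is necessary and sufficient. For $\beta>2$ we have $0<\eta_1<\eta_0$, and $\eta_0\to0$ as $s\to0$. In that case the equivalence holds for every $s>0$ if and only if $nh^4\le n^{o(1)}$. For the grid without replications we get the following result.

**Corollary 1** *Let $\mu$ be uniform, $h=2^{-J}$, $n=2^{Jd}$ and $J\to\infty$.*

**a)** *For $d\le4$, every $d'$ and every $s>0$, we have $\Delta(\mathcal R_n,\mathcal G_{n,h})\to0$ if and only if $\beta>d/2$.*

**b)** *For $d\ge5$ put*

$$\kappa=\frac d\beta+\Big(1-\frac4d\Big)\frac{d'}s .$$

*Then $\Delta(\mathcal R_n,\mathcal G_{n,h})\to0$ if $\kappa<8/d$. If $\kappa>2$, then $\liminf\Delta(\mathcal R_n,\mathcal G_{n,h})\ge1/2$, and the same is true for every coarser dyadic grid.*

**Remark 3.** We have not determined the exact boundary for fixed $s$ and $\beta>2$. The exponents between $\eta_1$ and $\eta_0$, and accordingly the range $8/d\le\kappa\le2$ for $d\ge5$ and $\beta>d/2$, remain open. Periodicity is used in Lemma 4, and we make no claim without it.

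## 4 Proofs

The letters $c$ and $C$ denote positive constants which do not depend on $n$, $h$, $f$ or the designs, and which may change from line to line. Throughout, $n$ is large.

### 4.1 Proof of Theorem 1

In case b) we have $1-\eta>1-\eta_1\ge2/\beta$. So $nh^{2\beta}\to0$ in both cases, and $nh^d\ge1$ implies $\beta>d/2$. Put

$$\ell=\log n,\qquad \varepsilon=(\ell/n)^{\beta/(D+2\beta)} .$$

Let $\rho$ be the smallest power of $1/2$ with $\rho\ge h$ and $N:=n\rho^d\ge\ell^6$. Then

$$\rho\le2\ell^6h\qquad\text{and}\qquad n\rho^{2\beta}\to0 . \tag{3}$$

In this subsection a *cell* is a dyadic cube of side-length $\rho$. By (2), a balanced design has between $cN$ and $CN$ points in each cell. For functions of $(x,y)$ we write $\|g\|_b=\sup_y\|g(y|\cdot)\|_b$.

We change the design in steps and add the deficiencies of the steps. In most steps the responses are divided into at most $n$ blocks of bounded size, which are treated independently. Suppose that on each block the density obtained differs from the desired one by at most $e$ in the supremum norm. The desired densities are bounded away from zero, and the squared Hellinger distance is subadditive for products. Hence the total variation error of the step is at most

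$$C\sqrt n\,e . \tag{4}$$

The proof uses five lemmas. Call a set of design points *dense* if, modulo one, every cube of side-length $n^{-1/(2\beta+d)}$ contains at least $cn^{2\beta/(2\beta+d)}$ of them. By (3), this holds if we take $cN$ points from each cell and move them by at most $C\rho$.

**Lemma 1** *From the responses at a dense set one can compute an estimate $\hat f$, with values in a countable subset of $\mathcal F$, such that for all $f\in\mathcal F$ and each fixed $0<b\le\beta$, with probability at least $1-1/n$,*

$$\|f-\hat f\|_\infty\le C\varepsilon\qquad\text{and}\qquad\|f-\hat f\|_b\le C\varepsilon^{1-b/\beta}. \tag{5}$$

**Proof.** Fix $(x,y)$. Divide the cube with center $x$ and side-length $H=\varepsilon^{1/\beta}$ into $m^d$ equal subcubes, and choose one design point in each. If the constant $m$ is large, Markov's inequality for polynomials shows that every polynomial of degree less than $\beta$ is bounded on the cube by twice its maximal modulus at the chosen points. By duality, its value at $x$ is a fixed linear combination of its values at these points, with weights of absolute sum at most 2.

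There are $cnH^d$ disjoint choices of points. Averaging over them gives weights $w_i$ which reproduce these polynomials and satisfy $\sum|w_i|\le2$ and $|w_i|\le C/(nH^d)$.

Let $\Pi$ be the kernel of the orthogonal projection onto the piecewise polynomials of degree less than $s$ on a cubic partition of $[0,1]^{d'}$ with side-length of order $\varepsilon^{1/s}$. Then $|\Pi|\le C\varepsilon^{-d'/s}$ and $\int|\Pi(y,y')|dy'\le C$. The estimate $\sum_iw_i\Pi(y,Y_i)$ of $f(y|x)$ has bias at most $C\varepsilon$. Its variance and each of its summands are bounded by

$$\frac{C\varepsilon^{-d'/s}}{nH^d}=\frac{C\varepsilon^2}{\ell}.$$

By Bernstein's inequality, with probability at least $1-1/n$ its error is at most $C\varepsilon$ at all points of a net of mesh $n^{-1/\min\{\beta,s,1\}}$.

Take a countable subset of $\mathcal F$ which is dense in the supremum norm. Let $\hat f$ be its first element which is within $2C\varepsilon$ of the estimate on the net, or its first element if there is none. This gives the first inequality in (5). The second follows from the interpolation inequality $\|g\|_b\le C\|g\|_\infty^{1-b/\beta}\|g\|_\beta^{b/\beta}$. □

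Suppose a step leaves the responses at a dense set untouched. They are independent of the other responses, so we can condition on them. At the price of an additional error $1/n$, we may therefore treat $\hat f$ as a known element of $\mathcal F$ which satisfies (5).

**Lemma 2** *Let $A,B,\hat A,\hat B$ be bounded probability densities on a cube with $\hat A\ge c$. There is a Markov kernel, depending only on $\hat A$ and $\hat B$, which maps $A$ to a density $B'$ with*

$$\|B'-B\|_\infty\le\|(A-B)-(\hat A-\hat B)\|_\infty+C\|\hat A-\hat B\|_\infty\|A-\hat A\|_\infty .$$

**Proof.** Put $E=\hat A-\hat B$. If $E=0$, use the identity. Otherwise replace the observation $y$, with probability $E_+(y)/\hat A(y)$, by a draw from the density proportional to $E_-$. Since $\int E_+=\int E_-$,

$$B'=A-\frac A{\hat A}E_++E_-\,\frac{\int(A/\hat A)E_+}{\int E_+}.$$

Hence $\|B'-(A-E)\|_\infty\le\|E\|_\infty\|A/\hat A-1\|_\infty$, which implies the assertion. □

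Take $A=f(\cdot|z)$ and $B=f(\cdot|z')$, and define $\hat A,\hat B$ in the same way from $\hat f$. We see that a single response can be moved from $z$ to $z'$ with an error in the supremum norm of at most

$$C\varepsilon,\qquad\text{and also at most}\qquad C|z-z'|\,\varepsilon^{1-b/\beta}\quad\text{if }1\le b\le\beta. \tag{6}$$

The next lemma shows that for certain joint movements the first order term vanishes.

**Lemma 3** *Let $1<b\le\min\{\beta,2\}$, $0\le q\le1$ and $r\le2d+2$. Let $z_1,\dots,z_r\in\mathbb R^d$ have mutual distances at most $CL$, let $W$ be a doubly stochastic matrix, and put*

$$z_j'=(1-q)z_j+q\sum_iW_{ji}z_i .$$

*A random permutation turns independent responses at $z_1,\dots,z_r$ into a vector whose density differs from $\prod_jf(y_j|z'_j)$ by at most $CqL^b$. Given $\hat f\in\mathcal F$, a further kernel reduces this bound to $CqL^b\|f-\hat f\|_b$.*

**Proof.** By Birkhoff's theorem, $W$ is the mean of a random permutation matrix. Let $\pi$ be this permutation with probability $q$ and the identity otherwise. The vector $Z=(z_{\pi(1)},\dots,z_{\pi(r)})$ has mean $z'$, and

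$$\mathbf E|Z-z'|^b\le(CqL)^b+q(CL)^b\le CqL^b .$$

Fix $y$ and put $G_f(u_1,\dots,u_r)=\prod_jf(y_j|u_j)$. The permuted responses have density $A_f=\mathbf EG_f(Z)$ at $y$, and the desired density is $B_f=G_f(z')$. Taylor's formula at $z'$ gives, for every function $G$,

$$|\mathbf EG(Z)-G(z')|\le CqL^b\|G\|_b .$$

By the product rule, $\|G_f\|_b\le C$ and $\|G_f-G_{\hat f}\|_b\le C\|f-\hat f\|_b$. The first bound proves the first assertion. The second assertion follows from both bounds and Lemma 2, applied to $A_f,B_f,A_{\hat f},B_{\hat f}$. □

Lemma 3 only moves points into their convex hull. We now remove this restriction. Fix a balanced design $x$, and say that the index $i$ belongs to the cell containing $x_i$.

**Lemma 4** *Let $1<b\le\min\{\beta,2\}$, and let $L\in[\rho,1]$ be a power of $1/2$. Assume that $|z_i-x_i|\le C\rho$ and $|v_i|\le\bar v\le C\rho$ for all $i$, and that*

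$$\sum_{i:\,x_i\in Q}v_i=0 \tag{7}$$

*for every dyadic cube $Q$ of side-length $L$. Then*

$$\delta(\mathcal E(z),\mathcal E(z+v))\le C\sqrt n\,\bar vL^{b-1}\varepsilon^{1-b/\beta}+C/n .$$

*For $L=1$ this bound holds without (7).*

**Proof.** The last assertion follows from (4) and (6), if we move half of the indices of each cell at a time.

Now assume (7). By the Steinitz lemma (Grinberg and Sevast'yanov (1980)), vectors in $\mathbb R^d$ with norms at most $\bar v$ and sum zero can be ordered so that all partial sums $S_j$ have norm at most $d\bar v$. Order the indices of each $Q$ in this way. The displacement $v$ is obtained by moving, for each $j$, the $j$-th point by $S_j$ and the $(j+1)$-th point by $-S_j$. We treat even and odd $j$ separately. So it suffices to consider disjoint pairs of points, at distance at most $CL$, whose members have opposite displacements of length at most $d\bar v$.

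Let $N'$ be the smallest number of indices in a cell, divided by $4d+2$ and rounded down. Distribute the pairs greedily into classes, so that each class involves at most $N'$ indices of each cell. A cell has at most $CN'$ indices, so a bounded number of classes suffices. We treat the classes one after the other, each in two steps.

Identify the cells with their centers $g$, taken modulo one. In each cell choose $2dN'$ indices which do not occur in the class. We call them helpers and label them $(g,e,l)$, where $e$ is one of the $2d$ signed unit coordinate vectors and $1\le l\le N'$. At least half of the indices of each cell remain untouched, so Lemma 1 is available. Give each pair of the class a label $(g,l)$ of its own, where $g$ is the cell of its first member.

Put $q=\bar v/(C_1L)$, where the constant $C_1$ is chosen so that $q\le1$. Put $\Lambda=C_2L$, where $C_2$ is a large integer constant.

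*First step.* The block $(g,l)$ consists of the $2d$ helpers $(g+\Lambda e,e,l)$ and of the pair with label $(g,l)$, if there is one. These blocks are disjoint. By periodicity we may represent the positions $z_j$ in the block so that the helpers lie within $CL$ of the points $g+\Lambda e$, and the pair lies within $CL$ of $g$. We want to move the pair as prescribed and each helper by $-q\Lambda e$. These displacements sum to zero.

Let $z_j'$ be the desired positions and put $w_j=z_j+(z'_j-z_j)/q$. Then the $w_j$ have the same mean $\bar z$ as the $z_j$, and all of them lie within $CL$ of $g$, with $C$ independent of $C_2$. With $r$ denoting the size of the block, define

$$\Sigma=\frac1r\sum_i(z_i-\bar z)(z_i-\bar z)^T,\qquad W_{ji}=\frac1r\Big(1+(w_j-\bar z)^T\Sigma^{-1}(z_i-\bar z)\Big).$$

All row and column sums of $W$ equal one, and $\sum_iW_{ji}z_i=w_j$. Because of the helpers, the eigenvalues of $\Sigma$ are at least $c\Lambda^2$ for large $C_2$. Hence $rW_{ji}\ge1-CL/\Lambda\ge0$. So Lemma 3 applies, and the error per block is at most

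$$Cq\Lambda^b\varepsilon^{1-b/\beta}\le C\bar vL^{b-1}\varepsilon^{1-b/\beta}.$$

*Second step.* It remains to return the helpers. Now the block $(g,l)$ consists of the helpers $(g-\Lambda e,e,l)$. Their current positions lie within $C\rho$ of $g-(1+q)\Lambda e$, and they have to move by $q\Lambda e$. This is again a movement towards $g$. The construction of the first step applies with $(1+q)\Lambda$ and $q/(1+q)$ in place of $\Lambda$ and $q$, and it gives the same error bound.

After both steps the pairs have moved as prescribed and all other points are at their former positions. The assertion follows from (4). □

**Lemma 5** *Let $d\ge2$ and let $x,x'$ be $h$-balanced. The points of $x'$ can be numbered so that $u_i=x_i'-x_i$ satisfies $|u_i|\le C\rho$ and*

$$\Big|\sum_{i:\,x_i\in Q}u_i\Big|\le C\ell^2L\sqrt{nL^d}$$

*for every dyadic cube $Q$ of side-length $L\ge\rho$.*

**Proof.** Pair points of $x$ with points of $x'$, first within each cell as far as possible, then within each dyadic cube of side-length $2\rho$, and so on. By (2), at most $4\ell\sqrt{nL^d}$ pairs have exactly one member in a given dyadic cube of side-length $L$.

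For each pair not contained in one cell, we construct a path of adjacent cells from its $x$-member to its $x'$-member. Consider the chain of dyadic cubes which leads from the first cell up to the smallest common ancestor and then down to the second cell. In each cube of the chain choose a cell uniformly at random, all choices being independent. Join consecutive cells by changing one coordinate after the other. We call such a piece a hop, and say that it is carried by the larger of the two cubes concerned. A cube of side-length $L'$ carries at most $C\ell\sqrt{nL'^d}$ hops.

Let $Q$ have side-length $L$. A hop can cross the boundary of $Q$ only if it is carried by a cube strictly containing $Q$, of side-length $L'$ say. The hop consists of at most $d$ segments. The $d-1$ fixed coordinates of a segment are independent and uniformly distributed over lattice intervals of length at least $L'/2$. So the hop meets $Q$ with probability at most $C(L/L')^{d-1}$, and it crosses the boundary at most $2d$ times. Since $d-1\ge d/2$, the expected number of crossings of the boundary of $Q$ is at most

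$$\sum_{L'>L}C\ell\sqrt{nL'^d}\,(L/L')^{d-1}\le C\ell^2\sqrt{nL^d}. \tag{8}$$

The paths are independent, and each contributes at most $C\ell$ crossings. By Chernoff's inequality, twice the bound (8) is exceeded with probability at most $\exp(-c\ell\sqrt N)$. There are at most $2n$ cubes, so we can fix paths for which it is exceeded for no $Q$.

For each passage of a path from a cell to an adjacent cell, reassign to the latter one of the points of $x$ lying in the former. We use a different point each time, which is possible because $C\ell^2\sqrt N\le cN$. Now each cell is assigned as many points of $x$ as it contains points of $x'$. Number $x'$ so that $x_i'$ lies in the cell to which $x_i$ is assigned.

Then $|u_i|\le C\rho$, and there are at most $C\ell^2\sqrt{nL^d}$ indices for which exactly one of $x_i,x_i'$ lies in $Q$. Therefore

$$\sum_{x_i\in Q}u_i=\sum_{x_i'\in Q}(x_i'-c_Q)-\sum_{x_i\in Q}(x_i-c_Q)+O\big(\ell^2L\sqrt{nL^d}\big),$$

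and (2) completes the proof. □

**Proof of Theorem 1.** It suffices to prove the first assertion. Indeed, to pass from $\mathcal R_n$ to $\mathcal E(x)$ we apply the kernel belonging to the observed design. For the opposite direction we first draw $X_1,\dots,X_n$ from $\mu$. In both cases the random design is balanced with probability tending to one. All choices in our construction can be made as Borel functions of the designs.

*The case $d\ge2$.* By symmetry it suffices to bound $\delta(\mathcal E(x),\mathcal E(x'))$. Take $u$ from Lemma 5. Let $u_i^L$ be the mean of those $u_j$ for which $x_j$ lies in the same dyadic cube of side-length $L$ as $x_i$. Then

$$|u_i^L|\le C\ell^2n^{-1/2}L^{1-d/2}\le C\ell^2\rho/\sqrt N\le C\rho .$$

We pass through the designs

$$x,\quad x+u^1,\quad x+u^{1/2},\quad\dots,\quad x+u^\rho,\quad x+u=x' .$$

The first move is covered by the last assertion of Lemma 4. The displacement $u^{L/2}-u^L$ satisfies (7) for side-length $L$, and $u-u^\rho$ satisfies it for side-length $\rho$. Hence, for any fixed $b,b'\in(1,\min\{\beta,2\}]$,

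$$\delta(\mathcal E(x),\mathcal E(x'))\le C\ell^2\varepsilon^{1-b/\beta}\sum_{L}L^{b-d/2}+C\sqrt n\,\rho^{b'}\varepsilon^{1-b'/\beta}+\frac{C\ell}n, \tag{9}$$

where the sum runs over the at most $C\ell$ powers of $1/2$ in $[\rho,1]$.

In case a) choose $d/2<b<\beta$ and $b'=\beta$. The first term tends to zero because $\varepsilon$ decreases like a power of $n$, and the second tends to zero by (3).

In case b) choose $b=b'=2$. We have $L^{2-d/2}\le1+\sqrt n\rho^2$ and $\varepsilon^{1-2/\beta}=(\ell/n)^{\eta_1/2}$. By (3), the first two terms of (9) are at most

$$C\ell^{15}(\ell/n)^{\eta_1/2}(1+n^{\eta/2})\to0 .$$

*The case $d=1$.* We show that $x$ is equivalent to a design which depends only on $\mu$ and $n$. Put $\beta'=\min\{\beta,1\}>1/2$. We call $m$ points *equally spaced* in an interval if they are the $\mu$-medians of its $m$ consecutive subintervals of equal $\mu$-measure.

Split $x$ into the points of even rank and those of odd rank. For either half $w$, let $w^L$ be the design which has in each dyadic interval of length $L$ as many points as $w$, equally spaced. Let $x^*$ be the union of the two designs $w^\rho$.

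The designs $x$ and $x^*$ have the same number of points in each cell. If $\beta\le1$, then (4) gives $\Delta(\mathcal E(x),\mathcal E(x^*))\le C\sqrt n\rho^\beta\to0$, with the identity kernel. If $\beta>1$, then by (2) the mean displacement in each cell is at most $C\ell\rho/\sqrt N$. Making these mean displacements with the identity kernel costs $C\ell\sqrt\rho\to0$. The remaining displacement satisfies (7) with $L=\rho$. By Lemma 4 its cost, in either direction, is bounded by the last two terms of (9), which tend to zero as before.

Next we pass from $w^L$ to $w^{L/2}$, or conversely, for one half. The other half is dense and remains untouched. Consider a dyadic interval of length $L$. In each of its two subintervals both designs have of the order of $nL$ points, which lie within $C/n$ of equally spaced positions. By (2), one subinterval has to give $a\le C\ell\sqrt{nL}$ points to the other.

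If $a>0$, then in each subinterval one design has $m$ points and the other $m+a$, for some $m$. Divide the ranks $1,\dots,m+a$ into $a$ consecutive groups ending at $\lfloor j(m+a)/a\rfloor$, $j=1,\dots,a$. If one rank is deleted from each group, a surviving rank $i$ becomes $im/(m+a)+O(1)$.

In the giving subinterval remove the last response of each group. In the receiving subinterval insert one removed response into each group, at a uniformly distributed rank, independently for different groups. All other responses keep their order, so their design points change by at most $C/n$. Conditionally on the random ranks, (4) allows us to replace their distributions by the desired ones at a total cost of $Cn^{1/2-\beta'}$.

If $\varepsilon<L^{\beta'}$, we apply the kernel from (6) to the inserted responses. In either case, a response inserted at $z_i$ has density $f(\cdot|z_i)+e_i$, where $\int e_i=0$ and $|e_i|\le C\min\{L^{\beta'},\varepsilon\}$. After the above replacement the groups are independent. A receiving group of size $r\ge cnL/a$ has the likelihood ratio

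$$1+\frac1r\sum_{i=1}^r\frac{e_i(y_i)}{f(y_i|z_i)}$$

with respect to the desired distribution, under which the summands are independent and centered. So its $\chi^2$-divergence is at most $C\min\{L^{\beta'},\varepsilon\}^2/r$. The sum of these divergences over all groups in all intervals is at most

$$C\ell^2L^{-1}\min\{L^{\beta'},\varepsilon\}^2\le C\ell^2\varepsilon^{2-1/\beta'},$$

and this sum bounds the squared Hellinger distance.

Adding over the values of $L$, we can pass from $w^\rho$ to $w^1$, or back, with an error of at most

$$C\ell\big(n^{1/2-\beta'}+\ell\,\varepsilon^{1-1/(2\beta')}\big)\to0 .$$

We do this first for one half and then for the other. The union of the two designs $w^1$ depends only on $\mu$ and $n$. □

### 4.2 Proof of Theorem 2

Fix an infinitely differentiable function $\chi$ with compact support in $(0,1)^{d'}$, $\int\chi=0$ and $\max|\chi|=1$.

**Proof of a).** Let $\psi\not\equiv0$ be infinitely differentiable and periodic, and let it vanish at the center of the unit cube. For small $c$ the functions

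$$f_0=1\qquad\text{and}\qquad f_1(y|x)=1+ch^\beta\psi(x/h)\chi(y)$$

belong to $\mathcal F$. They give the same distribution in $\mathcal G_{n,h}$. In $\mathcal R_n$ their Hellinger affinity is at most $\exp(-cnh^{2\beta})$, so their total variation distance is at least $1-\exp(-cnh^{2\beta})$. Every kernel from $\mathcal G_{n,h}$ to $\mathcal R_n$ has an error of at least half this distance for $f_0$ or for $f_1$.

**Proof of b).** Let $\tau\in(0,1)$ be a small constant, to be chosen below, and put $t=(\tau/n)^{\beta/D}$. Let $H$ and $H'$ be the largest powers of $1/2$ not exceeding $t^{1/\beta}$ and $t^{1/s}$, resp. The assumption means that

$$nh^4H^{2\beta-4}\to\infty . \tag{10}$$

Along those $n$ for which $H<h$, this implies $nh^{2\beta}\to\infty$, and a) applies. So assume $H\ge h$. We show that $\Delta(\mathcal R_n,\mathcal G_{n,h})<1/2$ is impossible for large $n$.

Partition $[0,1)^d\times[0,1]^{d'}$ into boxes $R$, which are products of cubes with side-lengths $H$ and $H'$. Each box has volume at most $\tau/n$. Let $(\xi,\zeta)\in[0,1]^d\times[0,1]^{d'}$ be the rescaled coordinates of $(x,y)$ in its box. Let $\varphi$ be infinitely differentiable, with compact support in $(0,1)^d$, and equal to one on $[1/8,7/8]^d$. Put

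$$\Phi(x,y)=\varphi(\xi)\chi(\zeta)\cdot(1,\xi)\in\mathbb R^{d+1},\qquad f_\theta(y|x)=1+\alpha\langle\theta_R,\Phi(x,y)\rang\quad\text{for }(x,y)\in R .$$

Here the $\theta_R$ are independent and uniformly distributed on $\{-1,1\}^{d+1}$, and $\alpha=ct$, with $c$ so small that $f_\theta\in\mathcal F$ and $f_\theta\ge1/2$. In what follows, probabilities refer to the joint distribution of $\theta$ and the data.

*Posterior means.* Since $\int\chi=0$, the cube of side-length $H'$ containing $Y_i$ is uniformly distributed, whatever $\theta$ and the covariate are. So in both experiments the number $k_R$ of observations in $R$ is binomial with mean at most $\tau$.

The likelihood factorizes over the boxes, so the $\theta_R$ are independent given the data. Let $m_R$ be the posterior mean of $\theta_R$. The posterior density of $\theta_R$ with respect to the prior lies between $e^{-C\alpha k_R}$ and $e^{C\alpha k_R}$, and $\theta_R$ is bounded. Hence $|m_R|\le C\alpha k_R$. Moreover,

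$$m_R=0\ \text{ if }k_R=0,\qquad m_R=\alpha\Phi(x,y)\ \text{ if }(x,y)\text{ is the only observation in }R. \tag{11}$$

Define

$$T=\sum_R|m_R|^2,\qquad U=\sum_R\big(2\langle\theta_R,m_R\rangle-|m_R|^2\big),\qquad \sigma=\alpha\sqrt n .$$

In both experiments

$$\mathbf ET\le C\sigma^2,\qquad \mathbf E(U-T)^2\le C\sigma^2,\qquad \operatorname{Var}T\le Cn\alpha^4\le C\sigma^2 . \tag{12}$$

The first bound follows from $\sum_R\mathbf Ek_R^2\le Cn$. The second follows because, given the data, $U-T=2\sum_R\langle\theta_R-m_R,m_R\rangle$ is a sum of independent centered terms with total variance at most $CT$.

For the third, condition on the covariates and on the boxes containing the observations. Then the $m_R$ are independent, so the conditional variance of $T$ has mean at most $C\alpha^4\sum_R\mathbf Ek_R^4\le Cn\alpha^4$. The conditional mean of $T$ is a function of $n$ independent variables. Resampling one of them affects at most two boxes $R,R'$ and changes this function by at most $C\alpha^2(k_R+k_{R'}+1)^2$. By the Efron–Stein inequality its variance is at most $Cn\alpha^4$ as well.

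*Counting observations.* Call $(x,y)$ good if $\xi\in[1/8,7/8]^d$, $|\chi(\zeta)|\ge1/2$, and the distance of $x$ from the grid is at least $h/8$ in the maximum norm. There is $c_1>0$, independent of $\tau$, such that with probability tending to one at least $3c_1n$ observations of $\mathcal R_n$ are good. In both experiments, the expected number of observations which share their box with another one is at most $\tau n$. Choose $\tau=c_1/100$. Then with probability at least $0.99$ there are at most $c_1n$ such observations.

*Simulated data.* Suppose that a kernel maps one of the two experiments to the other with error less than $1/2$. Write $m_R,T$ for the quantities computed from its input, and $\tilde m_R,\tilde T,\tilde U$ for those computed from its output. Let $V$ and $\tilde V$ be the values of $\mathbf ET$ in the input experiment and in the target experiment, resp. We have the identity

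$$\sum_R|m_R-\tilde m_R|^2=T-\tilde U+2\sum_R\langle\theta_R-m_R,\tilde m_R\rangle . \tag{13}$$

Given the input and the output, the $\theta_R$ are still independent with means $m_R$. So the last sum is conditionally centered, with conditional variance at most $C\tilde T$.

We now collect three events.

- In the target experiment, the inequalities $U\ge\tilde V-C\sigma$ and $T\le C\sigma^2$ and the counting bounds for that experiment hold jointly with probability at least $0.9$, by (12). Hence they hold for the output with probability at least $0.4$.
- With probability at least $0.9$, the input satisfies $T\le V+C\sigma$ and its own counting bounds.
- For a large constant $C'$, the probability that $\tilde T\le C\sigma^2$ while the last sum in (13) exceeds $C'\sigma$ is at most $0.1$.

So with positive probability all counting bounds hold and

$$\sum_R|m_R-\tilde m_R|^2\le V-\tilde V+C\sigma . \tag{14}$$

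Let $V_{\mathcal R}$ and $V_{\mathcal G}$ be the values of $\mathbf ET$ in $\mathcal R_n$ and $\mathcal G_{n,h}$. For the kernel from $\mathcal R_n$ to $\mathcal G_{n,h}$, inequality (14) gives

$$0\le V_{\mathcal R}-V_{\mathcal G}+C\sigma . \tag{15}$$

Consider the kernel from $\mathcal G_{n,h}$ to $\mathcal R_n$. By the counting bounds, at least $c_1n$ boxes contain exactly one output observation, which is good, and at most one input observation. In such a box, (11) shows that $\tilde m_R=\alpha\chi(\zeta)(1,\xi)$ with $|\chi(\zeta)|\ge1/2$, while $m_R$ is a multiple of $(1,\xi_0)$ for a rescaled grid point $\xi_0$. For every real $\lambda$,

$$\frac h{8H}\le|\xi-\xi_0|\le|\xi-\lambda\xi_0|+\sqrt d\,|1-\lambda| .$$

Therefore $|m_R-\tilde m_R|\ge c\alpha h/H$, and (14) gives

$$cn\alpha^2(h/H)^2\le V_{\mathcal G}-V_{\mathcal R}+C\sigma . \tag{16}$$

Adding (15) and (16) yields $\sqrt n\,\alpha(h/H)^2\le C$. Since $\alpha$ is of the order $H^\beta$, this contradicts (10). □

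### 4.3 Proof of Corollary 1

Here $nh^{2\beta}=n^{1-2\beta/d}$ and $nh^4=n^{1-4/d}$. So part a) follows from Theorem 1 and Theorem 2 a).

Let $d\ge5$. If $\beta\le2$, then $\kappa>2$ and $nh^{2\beta}\to\infty$, so Theorem 2 a) applies. If $\beta>2$, then

$$1-\frac4d<\eta_1\iff\kappa<\frac8d,\qquad 1-\frac4d>\eta_0\iff\kappa>2,$$

and Theorem 1 b) and Theorem 2 b) apply. For a coarser grid both $nh^{2\beta}$ and $nh^4$ are larger, so the lower bounds remain valid. □
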